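\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\MP}{\mathsf{MP}}
\newcommand{\MSP}{\tfrac13\text{-}\mathsf{MSP}}
\newcommand{\LOG}[1]{#1\text{-}\mathsf{LOG}}
\newcommand{\core}{\operatorname{core}}

\title{Tight Fairness Trade-offs for\\ Population Consistent Payment Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based budget division, sequential payment rules satisfy ranked population consistency (RPC) and can approximate average fair share (AFS) within a factor of $\frac32$, but their known core guarantees are only logarithmic. We ask how much fairness RPC itself costs. We answer this question for the RPC rules that are anonymous, decomposable, and resolvable, i.e., neutral and free of ties after an arbitrarily small perturbation of the profile. If every voter approves at most $t$ out of arbitrarily many candidates, the best core approximation of such a rule is $(1+o(1))(\ln\ln t)^2/\pi^2$. Requiring $\alpha$-AFS for a fixed $\alpha>\frac32$ multiplies this optimum by $\frac{2\alpha}{2\alpha-3}$. For $\alpha=\frac32$ the optimum jumps to $\Theta(\log t)$, and $\alpha<\frac32$ is impossible. All optima are attained by a one-parameter family of sequential payment rules.
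\end{abstract}

\textbf{JEL Classification code:} D7

\section{Introduction}

Imagine a university that divides a fund among its student societies and asks each student which societies she approves. The ballots are first counted faculty by faculty and then pooled. If two faculties would each give the largest amount to the orchestra, their students will expect the orchestra's share in their pooled count to lie between its two separate shares. They will also expect that no group of students could do much better by withdrawing its part of the fund. To what extent can the university meet both expectations?

This is a question about approval-based budget division \cite{BMS}. The second expectation is captured by the \emph{core} and, for groups that agree on a candidate, by \emph{average fair share (AFS)} \cite{ABM}. The first was formalized by Aziz, Lederer, Lu, Suzuki, and Vollen \cite{ALLSV} as \emph{ranked population consistency (RPC)}. These authors showed that the Nash product rule, which satisfies both fairness axioms, fails RPC. They proposed \emph{sequential payment rules} instead. Such a rule funds the candidates one at a time, and a voter's offer depends only on the size of her ballot and on how often she has already paid. All these rules satisfy RPC. Among them, the maximum payment rule ($\MP$) approximates AFS within a factor of $2$, and a rule called $\MSP$ achieves $\frac32$, which no sequential payment rule improves. For the core, both rules come with a logarithmic guarantee.

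These results do not say where the losses come from. They could be due to the two particular rules, to the sequential format, or to the consistency requirement. We therefore ask \emph{which combinations of AFS and core guarantees are compatible with RPC}.

\paragraph{Contributions}
We answer this question for \emph{admissible} rules. These satisfy RPC and are anonymous, decomposable (each voter's money goes to candidates she approves), and resolvable (adding an arbitrarily small fraction of single-minded voters removes all ties and all dependence on candidate names). Every sequential payment rule is admissible, but the definition does not prescribe any procedure. We measure the core approximation as a function of the maximal ballot size $t$ and leave the numbers of voters and candidates unrestricted. Table~\ref{tab} gives the answer.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
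\toprule
AFS requirement & Optimal core approximation & Attained by\\
\midrule
$\alpha<\frac32$ & no admissible rule exists & \\[3pt]
$\alpha=\frac32$ & $\Theta(\log t)$ & $\MSP=\LOG{0}$\\[3pt]
fixed $\alpha>\frac32$ & $(1+o(1))\,\frac{2\alpha}{2\alpha-3}\,\big(\frac{\ln\ln t}{\pi}\big)^2$ & $\LOG{(1-\frac{3}{2\alpha})}$\\[3pt]
none & $(1+o(1))\,\big(\frac{\ln\ln t}{\pi}\big)^2$ & $\LOG{1}$\\
\bottomrule
\end{tabular}
\caption{The best core approximation for ballots of size at most $t$, as $t\to\infty$, among anonymous, decomposable, and resolvable RPC rules that satisfy $\alpha$-AFS on all profiles (Theorems~\ref{thm:upper} and~\ref{thm:lower}).}
\label{tab}
\end{table}

For the upper bounds, we introduce the \emph{logarithmic payment rules} $\LOG{\delta}$. A voter spends a fraction $1-\delta$ of her money as under $\MSP$. She spends the rest very slowly, with the $r$-th payment roughly proportional to $1/(r\ln r)$. For example, $\LOG{\frac14}$ has the same AFS guarantee as $\MP$, but it improves the core approximation from $\Omega(\log t)$ to $O((\log\log t)^2)$.

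For the lower bounds, we first derive payments from the axioms. An anonymous and decomposable RPC rule must act as a payment scheme on all profiles where the shares are positive and distinct and some candidate occurs in no ballot of size two or more (Theorem~\ref{thm:linear}). The payments may depend on the entire history. For resolvable rules, a Ramsey argument removes this dependence. As a consequence, the barrier of $\frac32$ holds for all admissible rules. The core bound then follows from a construction that couples groups of voters of many different sizes.

\paragraph{Related Work}
The model goes back to Bogomolnaia et al.\ \cite{BMS}, the two fairness axioms were studied in it by Aziz et al.\ \cite{ABM}, and decomposability is due to Brandl et al.\ \cite{BBG}. The rule $\MP$ is also known as majoritarian portioning \cite{SG,BGP}. Recent papers identify it as a limit of the method of equal shares \cite{GY} and quantify its manipulability \cite{ALV}. To our knowledge, the bounds of \cite{ALLSV} are the best published ones for RPC rules, and the lower bounds there concern only sequential payment rules. We build on two constructions from that paper. Our AFS lower bound uses the profiles and inequalities of its Proposition~A.1, and what is new is that they constrain all admissible rules. From its core example for $\MP$, we take the idea that voters with higher utility should approve proportionally more of the candidates to which the coalition deviates.

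Deriving linearity from consistency is a classical theme \cite{Young}. Dong and Lederer \cite{DL} do so for sequential committee rules, where the order of selection is supplied by the committee size. In our setting, the order has to be read off the outcome, and RPC is a betweenness condition in the spirit of Dekel \cite{Dekel}.

Our core upper bound localizes the known implication from proportional fairness to the core \cite{EKPS}. Proportional fairness has also been approximated within logarithmic factors when candidates arrive online \cite{BGH}. Finally, the constant $\pi$ enters through the weights in the standard proof of Hilbert's inequality \cite{HLP}. Square-root weights of the same kind govern the factorization norm of the prefix-sum matrix \cite{Mathias,FHU}, and this analogy suggested our payment sequence. We need no results from that literature.

\section{Model and Axioms}

We write $[k]=\{1,\dots,k\}$. There is a set $C$ of $m\ge2$ candidates, and each of $n$ voters submits a non-empty ballot $A_i\subseteq C$. The voters who approve $x$ form the set $N_x$. A \emph{distribution rule} $f$ assigns to every profile $P$, over any finite sets of voters and candidates, shares $f(P,x)\ge0$ that sum to $1$. It is convenient to give each voter one unit of money. Candidate $x$ then receives the \emph{amount} $F(P,x)=n\,f(P,x)$, and voter $i$ has utility $u_i=\sum_{x\in A_i}F(P,x)$. We drop $P$ when it is clear.

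\subsection{Fairness}

A rule is \emph{decomposable} if its amounts can always be obtained by letting each voter split her unit among the candidates she approves. For $\alpha\ge1$, an outcome satisfies
\begin{itemize}
\item \emph{$\alpha$-AFS} if $\alpha\sum_{i\in S}u_i\ge|S|^2$ for all $x\in C$ and $S\subseteq N_x$;
\item \emph{$\alpha$-core} if there are no group $S$ and vector $Q\in\mathbb R_{\ge0}^C$ with $\sum_xQ_x=|S|$ such that $\sum_{x\in A_i}Q_x\ge\alpha u_i$ for all $i\in S$, with at least one strict inequality.
\end{itemize}
A rule satisfies $\alpha$-AFS if all its outcomes do. We let $\core_t(f)$ be the infimum of all $\alpha$ such that $f$ satisfies $\alpha$-core on every profile whose ballots have size at most $t$.

\subsection{Population Consistency}

For a distribution $p$, let ${\succsim^p}|_x$ be the weak order by share on the set $\{y: p(y)\ge p(x)\}$.

\begin{definition}[\cite{ALLSV}]
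A rule $f$ satisfies \emph{RPC} if $f(P+P',x)$ lies weakly between $f(P,x)$ and $f(P',x)$ whenever $P$ and $P'$ have disjoint electorates and ${\succsim^{f(P)}}|_x={\succsim^{f(P')}}|_x$. Here, $P+P'$ is the union of the two profiles.
\end{definition}

A rule is \emph{anonymous} if its outcome depends only on how often each ballot is cast. The shares of an anonymous RPC rule do not change when a profile is replicated. For such rules, we may thus give the ballots non-negative rational weights. We write $|P|$ for the total weight and set $F(P,x)=|P|f(P,x)$. All axioms, and all violations of them, carry over by clearing denominators.

A \emph{singleton profile} contains only ballots of size one and is identified with a vector in $\mathbb Q_{\ge0}^C$. A distribution is \emph{strict} if its shares are positive and pairwise distinct. We call a profile $P$ \emph{strict} if $f(P)$ is strict, and \emph{generic} if moreover $f(\tau P,\tau x)=f(P,x)$ for all $x\in C$ and all permutations $\tau$ of $C$.

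\begin{definition}
An anonymous RPC rule is \emph{resolvable} if, for every profile $P$ and every $\varepsilon>0$, there is a singleton profile $E$ with $|E|\le\varepsilon$ such that $P+E$ is generic. A rule is \emph{admissible} if it satisfies anonymity, RPC, resolvability, and decomposability.
\end{definition}

Resolvability is modeled on Tideman's condition of the same name \cite{Tideman}. Unlike full neutrality, it permits lexicographic tie-breaking.

\subsection{Sequential Payment Rules}

A \emph{sequential payment rule} \cite{ALLSV} is given by numbers $\beta(s,1)\ge\dots\ge\beta(s,s)\ge0$ with sum $1$ for every $s\in\mathbb N$. (We reserve the letter $\pi$ for the constant.) Once the candidates in $X$ have been processed, the \emph{offer} for $x\notin X$ is $\sum_{i\in N_x}\beta(|A_i|,|A_i\cap X|+1)$. The candidate with the highest offer is processed next and receives this offer as its amount, with ties broken lexicographically. The rule $\MP$ has $\beta(s,1)=1$, and $\MSP$ has $\beta(s,r)$ proportional to $3^{-r}$.

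Every sequential payment rule is admissible. Anonymity and decomposability are immediate, and RPC is \cite[Theorem~5.1]{ALLSV}. For resolvability, choose a small positive vector $E$ outside the finitely many hyperplanes on which two offers coincide for some $X$. The tie-breaking is then never used, and the amounts are positive and strictly decrease from round to round.

\section{Logarithmic Payment Rules}

Under $\MP$ and $\MSP$, a voter has almost no influence left after a few payments. Our rules keep some money in reserve for much longer. Let
\[
c(r)=\frac1{r(1+\ln r)}\qquad\text{and}\qquad Z_s=\sum_{r\in[s]}c(r)\le1+\ln(1+\ln s).
\]
For $\delta\in[0,1]$, we define $\LOG{\delta}$ as the sequential payment rule with
\[
\beta(s,r)=(1-\delta)\,\frac{3^{-r}}{\sum_{j\in[s]}3^{-j}}+\delta\,\frac{c(r)}{Z_s}.
\]

\begin{theorem}\label{thm:upper}
Fix $\delta\in[0,1]$ and let $f=\LOG{\delta}$.
\begin{enumerate}[label=(\arabic*)]
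\item If $\delta<1$, then $f$ satisfies $\frac{3}{2(1-\delta)}$-AFS.
\item If $\delta=0$, then $\core_t(f)=O(\log t)$.
\item If $\delta>0$, then $\core_t(f)\le\frac{1+o(1)}{\delta}\big(\frac{\ln\ln t}{\pi}\big)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a profile. For $w>0$, let $r_i(w)=|\{y\in A_i:F(y)\ge w\}|$, so that $u_i=\int_0^\infty r_i(w)\,dw$. The amounts weakly decrease over the rounds. Hence the candidates with amount at least $w$ are processed first, and afterwards all offers are below $w$. This gives
\begin{equation}\label{eq:level}
\sum_{i\in N_x}\beta\big(|A_i|,r_i(w)+1\big)\le w\qquad\text{for all }x\in C\text{ and }w>F(x).
\end{equation}

\noindent\textbf{Claim 1: Statement (1) holds.}

Let $\alpha=\frac3{2(1-\delta)}$ and note that $\beta(s,r+1)\ge3^{-r}/\alpha$. Consider a non-empty $S\subseteq N_x$. We rescale by writing $w=|S|v/\alpha$ and $F(x)=|S|v_0/\alpha$, where $v_0>0$. By \eqref{eq:level}, the average of $3^{-r_i(w)}$ over $S$ is at most $v$ whenever $v>v_0$.

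Let $\psi$ interpolate the values $\psi(3^{-k})=k$ for $k=0,1,\dots$ linearly, and let $\psi=0$ on $[1,\infty)$. This function is convex and non-increasing. By Jensen's inequality, the average of $r_i(w)$ over $S$ is at least $\psi(v)$ for $v>v_0$. For $v\le v_0$, candidate $x$ is counted as well, so the average is at least $\psi(v_0)+1$. Integrating yields
\[
\frac{\alpha}{|S|^2}\sum_{i\in S}u_i\ \ge\ \Phi(v_0),\qquad\text{where }\Phi(v)=v(\psi(v)+1)+\int_v^\infty\psi.
\]
We have $\Phi(v)=v$ for $v\ge1$. On $(3^{-k-1},3^{-k})$, the derivative $\Phi'(v)=1-\frac32\,3^kv$ is linear, decreasing, and zero at the midpoint. So $\Phi$ is concave on this interval and takes the same value at both ends. Thus $\Phi\ge1$ everywhere.

\medskip
From now on, all ballots have size at most $t$. Put $Z=\frac32$ if $\delta=0$ and $Z=Z_t/\delta$ otherwise, so that every first payment is at least $1/Z$. If $i\in N_x$ and $u_i<w$, then $F(x)<w$ and $r_i(w)=0$. Hence \eqref{eq:level} implies
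\begin{equation}\label{eq:poor}
|\{i\in N_x:u_i<w\}|\le Zw\qquad\text{for all }w\ge0.
\end{equation}
For $T>1$, let $\Gamma(T)$ be the supremum of $\sum_{i\in N_x:\,b\le u_i<bT}1/u_i$ over all $x\in C$ and all positive $b\ge F(x)$.

\medskip
\noindent\textbf{Claim 2: If $\alpha$-core fails and $0<\varepsilon<\frac12$, then $(1-2\varepsilon)\alpha\le\Gamma(tZ/\varepsilon^2)$.}

Let $S$ and $Q$ witness the failure and put $v_i=\sum_{x\in A_i}Q_x\ge\alpha u_i>0$. Then $|S|=\sum_{i\in S}\sum_{x\in A_i}Q_x/v_i$. The pairs $(i,x)$ with $Q_x\le\varepsilon v_i/t$ contribute at most $\varepsilon|S|$ to this sum. By \eqref{eq:poor}, at most $\sum_x\varepsilon Q_x=\varepsilon|S|$ pairs satisfy $u_i<\varepsilon Q_x/Z$, and each of them contributes at most $1$. With $b_x=\max\{F(x),\varepsilon Q_x/Z\}$, every other pair satisfies
\[
b_x\le u_i\le v_i<tQ_x/\varepsilon\le b_x\cdot tZ/\varepsilon^2.
\]
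These pairs contribute at most $\sum_xQ_x\,\Gamma(tZ/\varepsilon^2)/\alpha$. Dividing by $|S|$ proves the claim.

\medskip
\noindent\textbf{Claim 3: Statement (2) holds.}

By \eqref{eq:poor}, the voters in $N_x$ with $2^jb\le u_i<2^{j+1}b$ satisfy $\sum1/u_i\le2Z=3$. Thus $\Gamma(T)\le3\lceil\log_2T\rceil$, and we apply Claim~2 with $\varepsilon=\frac14$.

\medskip
\noindent\textbf{Claim 4: Statement (3) holds.}

The substitution $z+1=(a+3)y$ shows that
\[
J(a)=\int_0^{a-\sqrt a}\frac{dz}{\sqrt{(z+1)(a-z+2)}}\ \longrightarrow\ \int_0^1\frac{dy}{\sqrt{y(1-y)}}=\pi\qquad(a\to\infty).
\]
Given $\eta\in(0,1)$, choose $a_0>1$ such that $J(a)^2/(1+e^{-\sqrt a})\ge\pi^2-\eta$ for all $a\ge a_0$.

Fix $x$, $b$, and $T$ as in the definition of $\Gamma$, and write $u_i=be^{a_i}$ for the voters in the sum. By \eqref{eq:poor}, those with $a_i<a_0$ contribute at most $Ze^{a_0}$. Let $V$ be the set of the others. For $i\in V$, $0<z<a_i$, and $w=be^z$, define $\rho_i(z)=(r_i(w)+1)\,w/u_i$. Since $r_i(w)+1\le2e^{a_i-z}$, we have
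\[
\beta\big(|A_i|,r_i(w)+1\big)\ge\frac{c(r_i(w)+1)}{Z}\ge\frac{w}{Z\,u_i\,\rho_i(z)\,(a_i-z+2)}.
\]
We insert this into \eqref{eq:level}, divide by $w(z+1)$, and integrate over $0<z<\ln T$. This gives
\begin{equation}\label{eq:int}
\sum_{i\in V}\frac1{u_i}\int_0^{a_i-\sqrt{a_i}}\frac{dz}{\rho_i(z)(z+1)(a_i-z+2)}\le Z\ln(1+\ln T).
\end{equation}
On the other hand,
\[
\int_0^{a_i-\sqrt{a_i}}\rho_i(z)\,dz=\frac1{u_i}\int_b^{u_ie^{-\sqrt{a_i}}}(r_i(w)+1)\,dw\le1+e^{-\sqrt{a_i}}.
\]
By the Cauchy--Schwarz inequality, each integral in \eqref{eq:int} is therefore at least $\pi^2-\eta$. Hence
\[
\Gamma(T)\le Z\Big(e^{a_0}+\frac{\ln(1+\ln T)}{\pi^2-\eta}\Big).
\]
Now apply Claim~2 with $\varepsilon=1/\ln t$. Then $Z\le(1+o(1))\frac1\delta\ln\ln t$ and $\ln(1+\ln T)=(1+o(1))\ln\ln t$. As $\eta$ was arbitrary, the statement follows.
\end{proof}

\begin{remark}
For $\delta=0$, statement (1) is due to Aziz et al.\ \cite{ALLSV}. Their core example for $\MP$ has ratio $k/2$ with ballots of size at most $2^k$, so $\core_t(\MP)=\Omega(\log t)$. They also show that $\MP$ and the rule with equal payments are the only monotonic sequential payment rules. Thus $\LOG{\delta}$, like $\MSP$, is not monotonic.
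\end{remark}

\section{From Consistency to Payment Schemes}

We now show that payments can be recovered from the axioms. We write profiles as $P=D+R$, where $D$ is a singleton profile and $R$ consists of ballots of size at least two. For a decomposable rule, $F(P,x)-D(x)$ is what the voters in $R$ pay to $x$. These payments are non-negative and sum to $|R|$. The \emph{ranking} of a strict distribution or profile lists the candidates by decreasing share. Below, $\sigma$ is a possibly empty sequence of distinct candidates and $x$ is a candidate not in $\sigma$.

\begin{theorem}\label{thm:linear}
Let $f$ be an anonymous and decomposable RPC rule, and fix $C$. For all ballots $A$ with $2\le|A|<m$, there are numbers $h(A,\sigma,x)\ge0$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $h(A,\sigma,x)=0$ if $x\notin A$, and $\sum_jh(A,(x_1,\dots,x_{j-1}),x_j)=1$ for every ordering $x_1,\dots,x_m$ of $C$.
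\item If $P=D+R$ is strict, its ranking starts with $(\sigma,x)$, and some candidate lies in no ballot of $R$, then
\[
F(P,x)=D(x)+\sum_AR(A)\,h(A,\sigma,x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a candidate $x_0$ and a profile $R$ whose ballots avoid $x_0$. Given $(\sigma,x)$ with $x\ne x_0$, let $\mathcal P$ be the set of strict profiles $D+R$ whose ranking starts with $(\sigma,x)$. Let $\mathcal W$ be the set of values $p(x)$ over all strict distributions $p$ whose ranking starts with $(\sigma,x)$. This set does not change if we also prescribe the rest of the ranking, so it is an open interval. For $w\in\mathcal W$, let $\varphi_w(P)=w|P|-D(x)$. This is the payment that $x$ needs from $R$ to reach the share $w$.

\medskip
\noindent\textbf{Step 1: For each $w\in\mathcal W$, there is a number $\theta(w)$ such that, for all $P\in\mathcal P$,}
\begin{equation}\label{eq:threshold}
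f(P,x)>w\ \Rightarrow\ \varphi_w(P)\le\theta(w),\qquad f(P,x)<w\ \Rightarrow\ \varphi_w(P)\ge\theta(w).
\end{equation}
In the first case $\varphi_w(P)<|R|$, and in the second $\varphi_w(P)>0$. It thus suffices to rule out profiles $P=D+R$ and $P'=D'+R$ in $\mathcal P$ with $f(P,x)>w>f(P',x)$ and $\varphi_w(P)>\varphi_w(P')$.

Take a strict $p$ with $p(x)=w$ whose ranking starts with $(\sigma,x)$. For large $M$, the vectors $E=Mp+\frac12(D'-D)$ and $E'=E+D-D'$ are positive and ranked like $p$. Moreover,
\[
E(x)-w|E|=w|E'|-E'(x)=\tfrac12\big(\varphi_w(P)-\varphi_w(P')\big)>0.
\]
The rankings and the two strict inequalities survive if we move $E$ to a nearby rational vector and keep $E'=E+D-D'$. By decomposability, these singleton profiles satisfy $f(E,x)>w>f(E',x)$. RPC now gives $f(P+E,x)>w>f(P'+E',x)$, although $P+E=P'+E'$.

\medskip
\noindent\textbf{Step 2: The payment $F(P,x)-D(x)$ is the same for all $P\in\mathcal P$.}

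Extend $(\sigma,x)$ to an ordering of $C$. For $y\ne x_0$, let $\theta_y$ be the function from Step~1 for the prefix that ends in $y$. We claim that every strict $p$ with this ranking satisfies
\begin{equation}\label{eq:sum}
\sum_{y\ne x_0}\theta_y(p(y))=|R|.
\end{equation}
Suppose that the sum is smaller. For an integer $M$, choose rational numbers $D(y)$, $y\neq x_0$, such that the differences $Mp(y)-D(y)$ exceed $\theta_y(p(y))$ but sum to less than $|R|$. Choose $D(x_0)$ so that $P=D+R$ has weight $M$. Since $D-Mp$ is bounded independently of $M$, for large $M$ this is a strict profile that is ranked like $p$. By \eqref{eq:threshold}, $f(P,y)\le p(y)$ for all $y\ne x_0$. So $R$ pays less than $|R|$ to these candidates and nothing to $x_0$, a contradiction. Reversing the inequalities rules out a larger sum.

Shifting a little mass between $x$ and $x_0$ affects only the term of $x$ in \eqref{eq:sum}. Hence $\theta_x$ is locally constant, and thus constant on $\mathcal W$. Letting $w$ tend to $f(P,x)$ from both sides in \eqref{eq:threshold} shows that $F(P,x)-D(x)$ equals this constant. We denote it by $\theta[R]$. For $x=x_0$, the same conclusion holds with $\theta[R]=0$.

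\medskip
\noindent\textbf{Step 3: $\theta[R+R']=\theta[R]+\theta[R']$ if $R$ and $R'$ avoid $x_0$.}

Fix $\varepsilon>0$ and a strict $p$ whose ranking starts with $(\sigma,x)$. For a large integer $M$, choose $D$ and $D'$ within bounded distance of $Mp$ such that $P=D+R$ and $P'=D'+R'$ have weight $M$ and both $D(x)+\theta[R]$ and $D'(x)+\theta[R']$ are within $\varepsilon$ of $Mp(x)$. Then $P$, $P'$, and $P+P'$ are strict and ranked like $p$. By RPC, $F(P+P',x)$ is within $2\varepsilon$ of $2Mp(x)$. Hence the two sides of the claimed identity differ by at most $4\varepsilon$.

\medskip
As weights are rational, $\theta[R]$ is linear in $R$. Let $h(A,\sigma,x)$ be its value when $R$ is a single voter with ballot $A$. This is what that voter pays to $x$ in any strict profile with this $R$ whose ranking starts with $(\sigma,x)$, so it does not depend on the choice of $x_0\notin A$. Every ordering arises as the ranking for a suitable $D$, so (1) follows from decomposability.
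\end{proof}

\begin{lemma}\label{lem:ranks}
Let $f$ be admissible, let $|A|=t$ with $2\le t<m$, and let $x\in A$.
\begin{enumerate}[label=(\arabic*)]
\item For fixed $C$ and $t$, the number $h(A,\sigma,x)$ depends only on the rank $j=|\sigma|+1$ and the set $I$ of positions at which $\sigma$ has a member of $A$. We denote it by $H(I,j)$.
\item $h(A,(\sigma,y),x)\le h(A,\sigma,x)$ for all $y\ne x$ not in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use profiles that consist of one voter with ballot $A$ and a singleton profile $D$. For (1), choose $D$ with large gaps so that the ranking starts with $(\sigma,x)$, and perturb it so that the profile is generic. It follows that $h(\tau A,\tau\sigma,\tau x)=h(A,\sigma,x)$ for every permutation $\tau$. Any two triples with the same $I$ and $j$ are related by a permutation.

For (2), suppose that $h'=h(A,(\sigma,y),x)$ exceeds $h=h(A,\sigma,x)$. Use large gaps to put $\sigma$ on top, $x$ and $y$ next, and all other candidates below. Let $D(y)-D(x)$ lie in $(h,h')$ if $y\notin A$, and let it be $0$ if $y\in A$. Perturb the profile slightly so that it is generic. If $y\notin A$, then $x$ receives $D(x)+h<F(y)$ when it is ranked above $y$, and $D(x)+h'>F(y)$ when it is ranked below $y$. If $y\in A$, then by (1) the higher ranked of the two is paid $h$ and the lower ranked is paid $h'$. In every case, the amounts contradict the ranking.
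\end{proof}

An admissible rule can thus still react to the ranks at which payments are made. The next lemma finds many ranks that it treats almost alike.

\begin{lemma}\label{lem:ramsey}
Let $f$ be admissible and $t\ge2$. There are $\beta_1\ge\dots\ge\beta_t\ge0$ with sum $1$ such that, for all $\ell\in\mathbb N$ and $\varepsilon>0$, there are a candidate set of some size $m>t$ and a set $G\subseteq[m-t]$ of $\ell$ ranks with
\[
\big|H(\{j_1,\dots,j_{r-1}\},j_r)-\beta_r\big|\le\varepsilon\qquad\text{for all }r\in[t]\text{ and all }j_1<\dots<j_r\text{ in }G.
\]
\end{lemma}

\begin{proof}
Assign to each set $\{j_1<\dots<j_t\}\subseteq[m]$ the vector $(H(\{j_1,\dots,j_{r-1}\},j_r))_{r\in[t]}$. By Theorem~\ref{thm:linear} and Lemma~\ref{lem:ranks}, it is non-increasing and sums to $1$. Color the set by this vector, rounded down to multiples of $1/\ell$. The number of colors is bounded independently of $m$. By Ramsey's theorem \cite{Ramsey}, for large $m$ there are $\ell+t$ ranks all of whose $t$-subsets have the same color. Let $\beta^{(\ell)}$ be the vector of one such subset, and let $G$ consist of the $\ell$ smallest of these ranks. Every increasing sequence of at most $t$ ranks in $G$ is the beginning of a $t$-subset of that color. So the inequalities hold for $\beta^{(\ell)}$ with error $1/\ell$. Any accumulation point of the vectors $\beta^{(\ell)}$ has the required property.
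\end{proof}

\section{Lower Bounds}

Our main result is that no admissible rule improves on Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $f$ be an admissible rule.
\begin{enumerate}[label=(\arabic*)]
\item If $f$ satisfies $\alpha$-AFS for ballots of size at most $t$, then $\alpha\ge\frac32(1-3^{-t})$. In particular, $f$ fails $\alpha$-AFS for every $\alpha<\frac32$.
\item If $f$ satisfies $\frac32$-AFS, then $\core_t(f)=\Omega(\log t)$.
\item We have $\core_t(f)\ge\frac{1-o(1)}{\delta}\big(\frac{\ln\ln t}{\pi}\big)^2$ with $\delta=1$. If $f$ satisfies $\alpha$-AFS for a fixed $\alpha>\frac32$, the same holds with $\delta=1-\frac3{2\alpha}$.
\end{enumerate}
\end{theorem}

For the proof, we fix $f$, a size $t\ge2$, and a sequence $\beta$ as in Lemma~\ref{lem:ramsey}. The idea is to draw the money of a coalition to \emph{decoys}. A decoy is approved by a single ballot of the coalition, and it has just enough outside support to be ranked above the candidates that the coalition has in common.

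\begin{definition}
Consider ballots $A_1,\dots,A_q$ of size $t$ with positive rational weights $\omega_i\le\omega$. A candidate is \emph{private} if it lies in exactly one of them. Let $b\ge0$. In each $A_i$, designate $k_i<t$ private candidates $y_{i,1},\dots,y_{i,k_i}$ as decoys, with \emph{levels} $\lambda_{i,1}\ge\dots\ge\lambda_{i,k_i}\ge b$, and put $\nu_i(w)=1+|\{r:\lambda_{i,r}>w\}|$. These data form a \emph{trap} if
\begin{equation}\label{eq:trap}
\sum_{i:\,x\in A_i}\omega_i\,\beta_{\nu_i(w)}\le w\qquad\text{for all }w\ge b\text{ and all candidates }x\text{ that are not decoys.}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:trap}
Every trap can be completed, by adding candidates and singleton ballots, to a profile in which $f$ gives each ballot $A_i$ a utility of at most $\sum_r\lambda_{i,r}+b\,d_i+4t^2\omega$, where $d_i$ is the number of non-private candidates in $A_i$.
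\end{lemma}

The proof, which is in the appendix, inserts filler candidates so that the decoys land on ranks in $G$. The next lemma turns traps into violations of the core.

\begin{lemma}\label{lem:types}
Let $b\ge0$ and consider finitely many types $a$, each with a size $n_a\in\mathbb N$ and levels $\lambda_{a,1}\ge\dots\ge\lambda_{a,k_a}\ge b$. Define $\nu_a$ as above, and let $n_*=\min_an_a$ and $U_a=2n_a+\sum_r\lambda_{a,r}$. Suppose that $k_a+U_a/n_*\le t$ for all $a$ and that
\begin{equation}\label{eq:types}
\sum_an_a\,\beta_{\nu_a(w)}\le w\qquad\text{for all }w\ge b.
\end{equation}
Then $\core_t(f)\ge\frac{n_*}{n_*+b}\sum_a\frac{n_a}{U_a}$.
\end{lemma}

\begin{proof}
Let $d_a=\lceil(n_a+\sum_r\lambda_{a,r})/n_*\rceil$, so that $d_a\le U_a/n_*$. Take $t$ common candidates indexed by $\mathbb Z_t$. For each type $a$ and each $j\in\mathbb Z_t$, create $4t^2$ ballots of weight $n_a/(4t^2d_a)$. Each consists of the common candidates $j,\dots,j+d_a-1$ and of $t-d_a$ private candidates, $k_a$ of which are decoys with the levels of type $a$.

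Every common candidate is approved by a total weight of $n_a$ of type $a$, so \eqref{eq:types} gives \eqref{eq:trap} for these candidates. It then also holds for the private ones, since every ballot contains a common candidate. All weights are at most $\omega=n_*/(4t^2)$. By Lemma~\ref{lem:trap}, there is a profile in which the ballots of type $a$ have utility at most $\sum_r\lambda_{a,r}+bd_a+n_*\le d_a(n_*+b)$.

The ballots of the trap have total weight $t\sum_an_a/d_a$. If they split their money evenly among the common candidates, each of these receives at least $n_*\sum_an_a/U_a$. A ballot of type $a$ contains $d_a$ of them, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Statement (1) is trivial for $t=1$, so let $t\ge2$ and write $B_z=\beta_1+\dots+\beta_z$.

\medskip
\noindent\textbf{Claim 1: If $f$ satisfies $\alpha$-AFS for ballots of size at most $t$, then $B_z\ge\frac3{2\alpha}(1-3^{-z})$ for all $z\in[t]$.}

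We recast the profiles of \cite[Proposition~A.1]{ALLSV} as traps. Fix $z\in\{0,\dots,t-1\}$ and take $q\ge2$ ballots of weight $1$ that share one candidate and are otherwise disjoint. Each has $z$ decoys, and we set
\[
\lambda_{i,r}=(q-i+1)\beta_r+(i-1)\beta_{r+1},\qquad b=q\beta_{z+1}.
\]
The levels weakly decrease in the lexicographic order of the pairs $(r,i)$. So the decoys with level above $w$ form an initial segment of this order. For the shared candidate, the left side of \eqref{eq:trap} equals the level of the first decoy outside this segment, or $b$ if there is none. For a private candidate, it is no larger. We thus have a trap, and Lemma~\ref{lem:trap} gives
\[
\sum_{i\in[q]}u_i\le q^2\Big(\sum_{r\in[z]}\frac{\beta_r+\beta_{r+1}}2+\beta_{z+1}\Big)+O(q)=\frac{q^2}2\,(3B_{z+1}-B_z-\beta_1)+O(q).
\]
As $q\to\infty$, $\alpha$-AFS implies $3B_{z+1}-B_z-\beta_1\ge2/\alpha$. For $z=0$, this says $\beta_1\ge1/\alpha$. Hence $B_{z+1}\ge1/\alpha+B_z/3$, and the claim follows by induction. Since $B_t=1$, we obtain statement~(1).

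\medskip
\noindent\textbf{Claim 2: Statement (2) holds.}

By Claim~1, $\beta_r\le1-B_{r-1}\le3^{1-r}$. Let $t\ge12$ and $L=\lfloor\log_2(t/6)\rfloor$. We use $b=8$ and the types $a\in[L]$ with $n_a=2^a$ and $\lambda_{a,r}=8\cdot2^{a-r}$ for $r\in[a]$. If $8\cdot2^z\le w<8\cdot2^{z+1}$ for an integer $z\ge0$, then $\nu_a(w)=\max\{1,a-z\}$. Therefore
\[
\sum_an_a\beta_{\nu_a(w)}\le2^{z+1}+\sum_{r\ge1}2^{z+r}3^{1-r}=8\cdot2^z\le w.
\]
Moreover, $n_*=2$ and $U_a\le10\cdot2^a$, so $k_a+U_a/n_*\le6\cdot2^L\le t$. Lemma~\ref{lem:types} gives $\core_t(f)\ge L/50$.

\medskip
\noindent\textbf{Claim 3: Statement (3) holds.}

We will use twice that every integer $k\ge1$ satisfies
\begin{equation}\label{eq:hilbert}
\sum_{a>k}\frac{\sqrt k}{a\sqrt{a-k}}\le\int_0^\infty\frac{\sqrt k\,dy}{(k+y)\sqrt y}=\pi.
\end{equation}
Let $t$ be large and let $L$ be the largest integer with $L^{2L}\le t$, so that $\ln L=(1-o(1))\ln\ln t$. Put
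\[
K=L^2,\qquad a_0=\lceil\ln L\rceil,\qquad b=K^{a_0-1},\qquad\kappa=\frac{\pi+(a_0-1)^{-1/2}}{1-1/L}=\pi+o(1).
\]
The types are $a=a_0,\dots,L$, with $n_a=K^a$. The \emph{scale} of an index $r$ is the integer $k\ge1$ with $K^{-k}<\beta_r\le K^{1-k}$, or $\infty$ if $\beta_r=0$. For an index $r$ of scale $k$, let
\[
\mu_{a,r}=\kappa\,a\,\sqrt{\frac k{a-k}}\;K^a\beta_r\quad\text{if }k<a,\qquad\mu_{a,r}=0\quad\text{otherwise}.
\]
Let $k_a$ be the length of the longest initial segment of indices with $\mu_{a,r}>b$, and set $\lambda_{a,r}=\min_{r'\le r}\mu_{a,r'}$ for $r\le k_a$. Fewer than $K^{a-1}$ indices have scale below $a$, so $k_a<K^{a-1}<t$. For $w\ge b$, the number $\nu_a(w)$ is the first index $r$ with $\mu_{a,r}\le w$.

We first verify \eqref{eq:types}. Let $K^z\le w<K^{z+1}$ for an integer $z\ge a_0-1\ge2$. Consider a type $a$, let $r=\nu_a(w)$, and let $k$ be the scale of $r$. If $a-k\le z-2$, then $K^a\beta_r\le w/K$, and all such types together contribute at most $w/L$. Otherwise, $a\ge z$ and $k<a$. Then $K^{a-k}<K^a\beta_r\le\mu_{a,r}\le w$, which implies $a-k\le z$. Hence
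\[
K^a\beta_r=\frac{\mu_{a,r}}{\kappa a}\sqrt{\frac{a-k}k}\le\frac w\kappa\cdot\frac{\sqrt z}{a\sqrt{\max\{1,a-z\}}}.
\]
By \eqref{eq:hilbert}, these types contribute at most $\frac w\kappa(z^{-1/2}+\pi)\le w(1-1/L)$. This proves \eqref{eq:types}.

Next, let $\gamma_k$ be the sum of $\beta_r$ over the indices of scale $k$. Then $U_a\le n_aV_a$, where
\[
V_a=2+\kappa\,a\sum_{k<a}\gamma_k\sqrt{\frac k{a-k}}.
\]
For large $t$, we have $V_a\le2+\kappa L^{3/2}\le K$, and so $k_a+U_a/n_*\le2K^{L-1}\le t$. Lemma~\ref{lem:types} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:final}
\core_t(f)\ge\frac K{K+1}\sum_{a=a_0}^L\frac1{V_a}\ge\frac K{K+1}\cdot\frac{\big(\sum_{a=a_0}^L1/a\big)^2}{\sum_{a=a_0}^LV_a/a^2}.
\end{equation}
The numerator is at least $\ln^2(L/a_0)=(1-o(1))(\ln\ln t)^2$. In the denominator, we exchange the two sums and apply \eqref{eq:hilbert} to all scales $k\ge2$:
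\[
\sum_{a=a_0}^L\frac{V_a}{a^2}\le\sum_{a\ge a_0}\Big(\frac2{a^2}+\frac{\kappa\gamma_1}{a\sqrt{a-1}}\Big)+\kappa\pi(1-\gamma_1)\le\pi^2(1-\gamma_1)+o(1).
\]
Since $\gamma_1\ge0$, this proves the bound with $\delta=1$. If $f$ satisfies $\alpha$-AFS, Claim~1 gives $\gamma_1\ge B_L-L/K\ge\frac3{2\alpha}-o(1)$. The denominator in \eqref{eq:final} is then at most $\pi^2(1-\frac3{2\alpha})+o(1)$, as required.
\end{proof}

\begin{remark}
Statement (1) is tight for every $t$, because $\MSP$ satisfies $\frac32(1-3^{-t})$-AFS for ballots of size at most $t$ \cite[Theorem~5.2]{ALLSV}.
\end{remark}

\begin{remark}
Ramsey's theorem makes the number of candidates huge in comparison with $t$. It is not needed for sequential payment rules, where $H(I,j)=\beta(t,|I|+1)$ and any $G\subseteq[m-t]$ will do. The proof of Lemma~\ref{lem:trap} then works for every $m\ge4qt$, and our core constructions have $q\le4t^4$. We may thus take $t=\lfloor(m/16)^{1/5}\rfloor$. As ballots never have more than $m$ elements, Table~\ref{tab} also holds for the class of sequential payment rules with the number of candidates $m$ in place of $t$.
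\end{remark}

\section{Conclusion}

We have determined the asymptotic trade-off between AFS and the core for anonymous, decomposable, and resolvable RPC rules. In this class, nothing is gained by leaving the sequential payment rules, but the choice of payments matters a great deal. The trade-off has a simple explanation. To guarantee $\alpha$-AFS, voters must spend almost a $\frac3{2\alpha}$ fraction of their money on their first few candidates, and a core guarantee below $\log t$ has to be financed from the remainder.

Several questions remain. Our lower bounds do not cover rules that are not decomposable, or that create ties or depend on candidate names in a way that small perturbations cannot remove. It would be interesting to know whether the bounds extend to such rules. It is also open whether the bounds in terms of the number of candidates hold for all admissible rules.

\appendix
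\section{Omitted Proof From Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
We construct the profile, determine the top of its ranking, and then bound the utilities.

\medskip
\noindent\textbf{Step 1: The profile.}

Choose pairwise distinct \emph{targets} for the decoys such that
\[
4(t-r)\,\omega<s(y_{i,r})-\lambda_{i,r}<(4(t-r)+1)\,\omega.
\]
Every target exceeds the corresponding level by more than $4\omega$. Within a ballot, the target drops by more than $3\omega$ from each decoy to the next. List all decoys as $y_1,\dots,y_J$ with targets $s_1>\dots>s_J$. Choose $\eta>0$ such that $10\eta$ is smaller than $\omega$ and than all differences $s_k-s_{k+1}$.

Apply Lemma~\ref{lem:ramsey} with $\ell=J+qt+2$ and $\varepsilon=\eta/(2\sum_i\omega_i)$, and let $g_1<\dots<g_{J+1}$ be the smallest ranks in $G$. Since $m>g_{J+1}+qt$, the candidate set has room for the trap, for an unused candidate, and for disjoint sets of \emph{fillers} $X_0,\dots,X_J$ outside the trap, where $|X_0|=g_1-1$ and $|X_k|=g_{k+1}-g_k-1$ for $k\in[J]$. Define singleton weights $D^\circ$ as follows.
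\begin{itemize}
\item The decoy $y_{i,r}$ has weight $s(y_{i,r})-\omega_i\beta_r$.
\item Each filler in $X_k$ with $k\in[J]$ has weight $s_k-3\eta$.
\item Each filler in $X_0$ has a weight that exceeds the weights of all candidates outside $X_0$ by more than $\eta+\sum_i\omega_i$.
\item All other candidates have weight $0$. We call them \emph{ordinary}.
\end{itemize}
By resolvability, there is a singleton profile within $\eta/2$ of $D^\circ$ in each coordinate that forms a generic profile together with the ballots of the trap. Theorem~\ref{thm:linear} applies to this profile.

\medskip
\noindent\textbf{Step 2: The ranking.}

We show by induction on $k\in[J+1]$ that the first $g_k-1$ ranks are taken by $X_0,y_1,X_1,\dots,y_{k-1},X_{k-1}$ in this order. For $k=1$, this follows from decomposability.

Assume the statement for $k$, and call all other candidates \emph{remaining}. Let $r_i-1$ be the number of decoys of $A_i$ among $y_1,\dots,y_{k-1}$. These are the first $r_i-1$ decoys of $A_i$, and their ranks form a set $I_i\subseteq G$. By Lemma~\ref{lem:ranks}, each unit of weight of $A_i$ pays at most $H(I_i,g_k)\le\beta_{r_i}+\varepsilon$ to a remaining candidate $x$. Hence
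\begin{equation}\label{eq:remaining}
F(x)\le D^\circ(x)+\sum_{i:\,x\in A_i}\omega_i\beta_{r_i}+\eta.
\end{equation}
Let $w$ be the maximum of $b$ and the levels of the remaining decoys. Then $r_i\ge\nu_i(w)$ for all $i$. Since $\beta$ is non-increasing, \eqref{eq:trap} and \eqref{eq:remaining} give
\begin{equation}\label{eq:ordinary}
F(x)\le w+\eta\qquad\text{for every ordinary candidate }x.
\end{equation}

Now let $k\le J$, so that $w<s_k-4\omega$. We bound the amounts of the remaining candidates other than $y_k$.
\begin{enumerate}[label=(\alph*)]
\item An ordinary candidate receives less than $s_k-4\omega+\eta$ by \eqref{eq:ordinary}.
\item A decoy that is not the first remaining decoy of its ballot has a target below $s_k-3\omega$. By decomposability, it receives less than $s_k-2\omega+\eta$.
\item Any other decoy $y_{k'}$ with $k'>k$ receives at most $s_{k'}+\eta<s_k-9\eta$ by \eqref{eq:remaining}.
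\item The fillers in $X_k$ receive between $s_k-4\eta$ and $s_k-2\eta$. Later fillers receive less than $s_k-9\eta$.
\end{enumerate}
Let $A_i$ be the ballot that contains $y_k$, so that $y_k=y_{i,r_i}$. The singleton weight alone ensures $F(y_k)\ge s_k-\omega-\eta$. Thus $y_k$ is ranked above all candidates in (a) and (b). Consequently, its rank $j$ satisfies $g_k\le j<g_{J+1}$, and the members of $A_i$ above it are exactly those at the ranks in $I_i$. By Lemma~\ref{lem:ranks},
\[
\beta_{r_i}-\varepsilon\le H(I_i,g_{J+1})\le H(I_i,j)\le H(I_i,g_k)\le\beta_{r_i}+\varepsilon.
\]
Theorem~\ref{thm:linear} now gives $|F(y_k)-s_k|\le\eta$. By (a)--(d), $y_k$ has rank $g_k$ and is directly followed by $X_k$. This completes the induction.

\medskip
\noindent\textbf{Step 3: The utilities.}

By Step~2, the decoy $y_{i,r}$ receives at most $s(y_{i,r})+\eta\le\lambda_{i,r}+4t\omega$. For $k=J+1$, inequality \eqref{eq:ordinary} shows that every non-private candidate of the trap receives at most $b+\eta$. By decomposability, a private candidate that is not a decoy receives at most $\omega+\eta$. Summing over the $t$ candidates in $A_i$ proves the lemma.
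\end{proof}

\end{document}
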